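\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}

\title{\textbf{One node is enough: walk histograms of logarithmic length\\
reconstruct random graphs of bounded degree at least three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural embeddings such as GraphWave and RoleWalk summarise a node by the \emph{histogram} of a diffusion started there: they keep the probabilities and forget which nodes hold them.
We prove that on a large class of sparse random graphs this loses nothing.
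Let $G$ be an undirected, unweighted graph of bounded degree on $n$ nodes, made of an arbitrary graph and of uniformly random edges with prescribed degrees, at least three at every node. Random $d$-regular graphs with fixed $d\ge3$ are a special case.
With high probability, the exact histograms of the first $O(\log n)$ steps of the lazy walk from \emph{any single node} determine $G$ among all connected simple graphs.
Two consecutive histograms, known to inverse-polynomial precision, suffice to rebuild $G$ in polynomial time.
The order $\log n$ is optimal, although our constant is large. A node's return probabilities and the law of its walker's distance need at least order $\sqrt n$ steps.
The main step shows that, at a large enough multiple of $\log n$ steps, the transition probabilities from a node satisfy no short integer relation.
\end{abstract}

\section{Introduction}

Release a random walker at one node of a network, wait, and write down the probability of finding it at each node.
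Then erase the node names and shuffle the list.
This histogram is what GraphWave \citep{donnat2018} encodes for heat diffusion and what RoleWalk \citep{chenebaux2026} encodes for a lazy walk.
It is meant to describe the role of a node while saying nothing about who is linked to whom.

The general guarantees for these embeddings run in one direction: equivalent nodes receive equal coordinates.
Their uses raise the converse, in three forms.
\emph{Completeness:} if two nodes, possibly in different graphs, have equal embeddings, are they equivalent? This can fail, for instance on distance-regular graphs \citep[Proposition~3]{chenebaux2026}, so the question is whether failure is typical.
\emph{Horizon:} a walk must be long enough to reach the whole graph, but it might need to be far longer before shuffled lists reveal the edges.
\emph{Inversion:} can the edges be recovered efficiently?
Random regular graphs are a demanding test. Almost all their small neighbourhoods are the same tree, and the 1-dimensional Weisfeiler--Leman test gives every node the same colour.

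Our starting point is that each entry of one histogram is a short weighted sum of entries of the previous one.
If no two such sums coincide, the numbers themselves show which entries were added, and hence reveal the edges.
There are polynomially many possible coincidences, so each must be excluded with a failure probability below an arbitrary power of $1/n$. We prove this for walks several times longer than the diameter, where tree approximations no longer describe the transition probabilities.

\paragraph{Contributions.}
All results concern the bounded-degree random model of Section~\ref{sec:method}, with at least three random edges per node, and hold with high probability.
\begin{itemize}
\item \textbf{Completeness from one node} (Theorem~\ref{thm:complete}). The exact histograms of $O(\log n)$ steps determine the rooted graph, with no assumption on the size or degrees of a competing connected graph.
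\item \textbf{Inversion from two histograms} (Theorem~\ref{thm:two}), in polynomial time.
\item \textbf{An arithmetic property of random walks} (Theorem~\ref{thm:sidon}). The transition probabilities at a suitable logarithmic time satisfy no short integer relation.
\item \textbf{Lower bounds} (Proposition~\ref{prop:lower}). The horizon has the optimal order, and it is exponentially shorter than the horizon needed by RoleWalk's other block, the distance law.
\end{itemize}

\section{Related work}

\paragraph{Diffusion signatures.}
Chenebaux \citep{chenebaux2026} proves that RoleWalk is local, that it counts triangles on regular graphs, and that its characteristic function on an interval determines the histogram.
Rows of the heat kernel are used as signatures for vertex orbits in \citep{germany2026}, and nodes that share their early return probabilities are studied in \citep{liu2026}.
The law of anonymous walks determines a ball, using walks whose length is proportional to its number of edges \citep{micali2016}.
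Embeddings based on proximity have been inverted from the vectors of all nodes \citep{chanpuriya2021}.

\paragraph{Walk matrices and spectral invariants.}
A walk matrix of full rank determines its graph, and the standard walk matrix of almost every dense graph has full rank \citep{godsil2012,orourke2016,liusiemons2022}.
That argument uses $n$ steps and knows which entries belong to the same node at different steps.
F\"urer's spectral invariants \citep{furer2010,rattan2023,arvind2024} also retain this correspondence. Histograms do not.

\paragraph{Random regular graphs.}
Distance sequences distinguish the nodes of a random regular graph from one another \citep{bollobas1982}, and distance encodings separate two independent samples \citep{li2020}.
Neither statement says that the signature determines the graph.
Shotgun assembly does reconstruct it, from the complete isomorphism types of the balls of logarithmic radius around all nodes \citep{mossel2015}.

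\paragraph{Anti-concentration.}
General Littlewood--Offord bounds for polynomials \citep{costello2006,meka2016} cannot go below the inverse square root of the number of variables, which is too weak here.
We use the Cauchy--Schwarz argument for the generalised inner product \citep{bns1992}. Similar decoupling of characteristic functions underlies the local limit theorem for clique counts in \citep{berkowitz2018}.
Switchings, and the fact that small balls contain at most one cycle, are standard tools for sparse random graphs; see \citep{lubetzky2010} for the latter.

\paragraph{Positioning.}
We know of no earlier result that reconstructs a bounded-degree random graph from the diffusion histograms of one node.
The new technical step is to arrange switchings so that a combination of long-walk probabilities becomes a polynomial of bounded degree whose leading coefficients lie at widely separated scales.

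\section{Method}\label{sec:method}

\paragraph{Lazy walk.}
On a simple undirected graph with degrees $d_v$, the walker at $v$ moves to a uniform element of the closed neighbourhood $N[v]$. Call the transition matrix $H$, and put $p^w_u=e_u^\top H^w$.
The histogram $\Hist^w_u$ is the multiset of nonzero entries of $p^w_u$.
For each step $w\le L$, RoleWalk records the law of the walker's distance to $u$ and the values
\[
\phi^w_u(\theta)=\sum_{p\in\Hist^w_u}\big(e^{\mathrm i\theta p}-1\big)
\]
on a grid of frequencies. The default grid contains $\theta=1$.

\paragraph{Random graphs.}
Fix $\Delta\ge3$, and put $D=\Delta+1$ and $\Lambda=D!$.
Let $G_0$ be any simple graph on a set $V$ of $n$ nodes. Let $r_v\ge3$ be integers with even sum such that $d_v:=\deg_{G_0}(v)+r_v\le\Delta$.
Choose $R$ uniformly among the simple graphs on $V$ with degrees $(r_v)$ that share no edge with $G_0$, and set
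\[
G=G_0\cup R .
\]
An empty $G_0$ gives the uniform graph with prescribed degrees. In general $G_0$ may contain cliques, lattices or distance-regular pieces.
``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in $G_0$ and $(r_v)$.
Every entry of $p^w_u$ is a multiple of $\Lambda^{-w}$.

\paragraph{Decoding.}
A \emph{relation of size at most $h$} for a vector $p$ is a nonzero $y\in\mathbb Z^V$ with $\lVert y\rVert_1\le h$ and $\sum_vy_vp(v)=0$.
If $p^w_u$ has no short relation, its entries are distinct and can serve as node names. Each entry
\begin{equation}\label{eq:step}
p^{w+1}_u(v)=\sum_{x\in N[v]}\frac{p^w_u(x)}{d_x+1}
\end{equation}
of the next histogram then has only one short expansion, which reveals the set $N[v]$.
It remains to recognise $v$ inside this set. It is the only element that shares at least two of the recovered sets with each of the others.

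\paragraph{Excluding a relation.}
Fix $y$. We draw many long, well-separated routes from $u$ to the support of $y$, and place $K$ switchable edges at regular intervals on each.
A walk of $w$ steps has just enough time to use $K$ of these edges, and only by following one route.
So $\sum_vy_vp^w_u(v)$ is a polynomial of degree $K$ in the switches, with one leading monomial per route.
If a route leaves $i$ steps to spare, the walker can spend them standing still in $\binom wi$ ways.
Varying $i$ spreads the leading coefficients over many scales, and such a polynomial is very unlikely to vanish.

\section{Properties}\label{sec:theory}

Throughout, $G$ is the random graph of Section~\ref{sec:method}, and walks are computed without pruning. Proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[One node determines the graph]\label{thm:complete}
There is $C=C(\Delta)$ such that, with high probability, the following holds for every node $u$ of $G$.
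If $G'$ is a connected simple graph with a node $u'$ satisfying $\Hist^w_{u'}=\Hist^w_u$ for all $w\le C\log n$, then $(G',u')$ is isomorphic to $(G,u)$.
\end{theorem}

This is a converse to RoleWalk's invariance property. The graph $G'$ may be chosen after seeing $G$.

\begin{theorem}[Two histograms suffice]\label{thm:two}
There are $C_0=C_0(\Delta)$ and an algorithm with the following property.
For each fixed $C_1>C_0$, with high probability, for every node $u$ and every integer $w\in[C_0\log n,C_1\log n]$, the algorithm receives $\Delta$, $w$, $\Hist^w_u$ and $\Hist^{w+1}_u$ and returns $(G,u)$ up to isomorphism, in time $n^{O(\Delta)}$.
No other connected rooted simple graph of maximum degree at most $\Delta$ has these two histograms.
The algorithm tolerates an additive error smaller than $\frac12\Lambda^{-w-1}=n^{-O(1)}$ in each entry.
\end{theorem}

The algorithm is not told $G_0$ or the degrees. Its input has $O(n\log n)$ bits, the same order as an adjacency list.

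\begin{theorem}[No short relations]\label{thm:sidon}
For every integer $h\ge1$ there is $C_0=C_0(\Delta,h)$ such that, for each fixed $C_1>C_0$, with high probability no vector $p^w_u$ with $u\in V$ and $C_0\log n\le w\le C_1\log n$ has a relation of size at most $h$.
\end{theorem}

The first two theorems are deduced from this one. They in turn apply to the embeddings themselves.

\begin{corollary}[Complete embeddings]\label{cor:emb}
In exact arithmetic, the following hold with high probability for all nodes $u$.
\textbf{(a)} If $L\ge C\log n$ and the grid contains a nonzero algebraic frequency, the RoleWalk embedding of $u$ determines $(G,u)$ among connected simple graphs.
\textbf{(b)} If $G$ is $d$-regular with adjacency matrix $A$, and $s>0$ is rational, the multiset of entries of the heat wavelet $e^{-s(dI-A)}e_u$ determines $(G,u)$ among connected $d$-regular graphs.
\end{corollary}

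Part (b) concerns the distribution that GraphWave summarises, at a single scale.

\begin{proposition}[Lower bounds]\label{prop:lower}
There is $c=c(\Delta)>0$ with the following property. Fix any decoder, which may know $n$, $G_0$ and $(r_v)$. With high probability there is no node from which it recovers the isomorphism class of $G$, if it receives either
\textbf{(a)} the histograms of the first $\log n/(2\log\Delta)$ steps, or
\textbf{(b)} the return probability, the distance law and the $\lfloor\log n\rfloor$ largest probabilities at each of the first $c\sqrt n$ steps.
\end{proposition}

The ablations in \citep{chenebaux2026} find that the characteristic function matters more for alignment than the distance law or the largest probabilities. Part (b) and Theorem~\ref{thm:complete} separate the same ingredients exponentially, for the different task of reconstruction.

\section{Limitations}

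\begin{itemize}
\item \textbf{Constants and precision.} Our constants grow very quickly with $\Delta$. The results do not cover RoleWalk's default of three steps, pruned walks, or coordinates stored at fixed precision.
\item \textbf{Randomness at every node.} Some such hypothesis is needed. Suppose six nodes induce a hexagon and have the same neighbours outside it. Replacing the hexagon by two triangles changes the graph, but changes no vector $p^w_u$ with $u$ outside it. We do not claim that three random edges per node is the weakest sufficient condition.
\item \textbf{Other models.} We do not treat directed or weighted graphs, unbounded degrees, or Erd\H os--R\'enyi graphs of constant mean degree.
\item \textbf{One histogram.} We do not know whether a single histogram of the discrete walk suffices.
\end{itemize}

\section{Conclusion}

On bounded-degree graphs with at least three random edges per node, erasing the node names from a diffusion typically erases no information.
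Once the walk is a large enough multiple of $\log n$ long, the exact embedding of one node is a complete invariant, and two of its histograms can be decoded into the whole network.
In this model, such a signature generalises across graphs, or conceals edges, only to the extent that it is truncated or rounded.

\begin{thebibliography}{99}\small

\bibitem{arvind2024} V.~Arvind, F.~Fuhlbr\"uck, J.~K\"obler, and O.~Verbitsky. On a hierarchy of spectral invariants for graphs. In \emph{STACS}, 2024.

\bibitem{bns1992} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.}, 45, 1992.

\bibitem{baker1975} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{bender1978} E.~A. Bender and E.~R. Canfield. The asymptotic number of labeled graphs with given degree sequences. \emph{J. Combin. Theory Ser. A}, 24, 1978.

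\bibitem{bkw2014} I.~Benjamini, G.~Kozma, and N.~Wormald. The mixing time of the giant component of a random graph. \emph{Random Structures \& Algorithms}, 45, 2014.

\bibitem{berkowitz2018} R.~Berkowitz. A local limit theorem for cliques in $G(n,p)$. \emph{arXiv:1811.03527}, 2018.

\bibitem{bollobas1982} B.~Bollob\'as. Distinguishing vertices of random graphs. \emph{Annals of Discrete Mathematics}, 13, 1982.

\bibitem{chanpuriya2021} S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~Tsourakakis. DeepWalking backwards: from embeddings back to graphs. In \emph{ICML}, 2021.

\bibitem{chenebaux2026} M.~Chenebaux. RoleWalk: training-free structural embeddings for directed graphs that transfer across graphs. \emph{arXiv:2611.09189}, 2026.

\bibitem{costello2006} K.~Costello, T.~Tao, and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.}, 135, 2006.

\bibitem{donnat2018} C.~Donnat, M.~Zitnik, D.~Hallac, and J.~Leskovec. Learning structural node embeddings via diffusion wavelets. In \emph{KDD}, 2018.

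\bibitem{fill1991} J.~A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. \emph{Ann. Appl. Probab.}, 1, 1991.

\bibitem{furer2010} M.~F\"urer. On the power of combinatorial and spectral invariants. \emph{Linear Algebra Appl.}, 432, 2010.

\bibitem{germany2026} J.~Germany, M.~Al Sayed, R.~Dbouk, A.~E. Mouawad, and S.~Najem. A hierarchy of fast and strong signatures for vertex orbits. \emph{arXiv:2611.12653}, 2026.

\bibitem{godsil2012} C.~Godsil. Controllable subsets in graphs. \emph{Annals of Combinatorics}, 16, 2012.

\bibitem{li2020} P.~Li, Y.~Wang, H.~Wang, and J.~Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. In \emph{NeurIPS}, 2020.

\bibitem{liusiemons2022} F.~Liu and J.~Siemons. Unlocking the walk matrix of a graph. \emph{J. Algebraic Combin.}, 55, 2022.

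\bibitem{liu2026} Y.~Liu, D.~Guo, T.~Zheng, S.~M. Yiu, L.~Ning, and J.~Wu. Nodes that share their early random-walk return probabilities. \emph{arXiv:2604.17324}, 2026.

\bibitem{lubetzky2010} E.~Lubetzky and A.~Sly. Cutoff phenomena for random walks on random regular graphs. \emph{Duke Math. J.}, 153, 2010.

\bibitem{meka2016} R.~Meka, O.~Nguyen, and V.~Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory of Computing}, 12, 2016.

\bibitem{micali2016} S.~Micali and Z.~A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. \emph{Discrete Appl. Math.}, 200, 2016.

\bibitem{mihail1989} M.~Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In \emph{FOCS}, 1989.

\bibitem{mossel2015} E.~Mossel and N.~Sun. Shotgun assembly of random regular graphs. \emph{arXiv:1512.08473}, 2015.

\bibitem{orourke2016} S.~O'Rourke and B.~Touri. On a conjecture of Godsil concerning controllable random graphs. \emph{SIAM J. Control Optim.}, 54, 2016.

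\bibitem{rattan2023} G.~Rattan and T.~Seppelt. Weisfeiler--Leman and graph spectra. In \emph{SODA}, 2023.

\end{thebibliography}

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

Logarithms are natural and $n$ is large.
Give each node $v$ a set of $r_v$ \emph{stubs}, let $N=\sum_vr_v$, and let $\Pi$ be a uniform pairing of the stubs. It defines multigraphs $R$ and $G=G_0\cup R$.
On a multigraph, the walker at $v$ has $d_v+1$ equally likely options: to \emph{stay}, or to leave by one of the $d_v$ edge-ends.
The \emph{weight} $\wt$ of a walk is the product of the probabilities of its steps.
We use three standard facts.
\begin{itemize}
\item[(F1)] $G$ is simple with probability at least $c(\Delta)>0$. Conditionally on this, it has the law of Section~\ref{sec:method} \citep{bender1978}.
\item[(F2)] With high probability $R$ is an \emph{expander}: at least $c(\Delta)\min(|W|,n-|W|)$ of its edges leave each set $W\subset V$ \citep[Section~5]{bkw2014}.
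\item[(F3)] Let $Q$ be a doubly stochastic $N\times N$ matrix with diagonal entries at least $1/2$. If $\sum_{e\in U,f\notin U}Q(e,f)\ge\Phi|U|$ whenever $|U|\le N/2$, then $|Q^T(e,f)-1/N|\le \exp(-c\Phi^2T)$ for an absolute constant $c>0$ \citep{mihail1989,fill1991}.
\end{itemize}

\subsection{Polynomials with separated leading coefficients}

\begin{lemma}\label{lem:anti}
Let $K\ge1$ and $0<\eta<1/4$. Let $\xi_{gqk}$, for $g\le m$, $q\le I$ and $k\le K$, be independent uniform bits. Let
\[
F=\sum_{g,q}a_{gq}\prod_{k=1}^K\xi_{gqk}+(\text{terms of degree less than }K)
\]
be integer-valued, where the $a_{gq}$ are nonzero integers with $|a_{g,q+1}|\ge|a_{gq}|/\eta$. Then
\[
\Pr(F=0)\le2(4\eta)^I+\exp(-4^{1-K}\eta^2m).
\]
\end{lemma}

\begin{proof}
Put $\psi(\theta)=\E e^{2\pi\mathrm i\theta F}$, so that $\Pr(F=0)\le\int_0^1|\psi|$.
Group the bits into $K$ blocks according to $k$, and let $\xi'$ be an independent copy of $\xi$.
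Applying Cauchy--Schwarz once per block gives $|\psi(\theta)|^{2^K}\le\E e^{2\pi\mathrm i\theta F^*}$, where $F^*$ is the alternating sum of $F$ over the $2^K$ ways of taking each block from $\xi$ or from $\xi'$.
A term of degree less than $K$ misses a block and cancels. Hence $F^*=\sum a_{gq}\prod_k(\xi_{gqk}-\xi'_{gqk})$.
These products are independent. Each is a uniform sign with probability $2^{-K}$ and zero otherwise.
Writing $\lVert\cdot\rVert$ for the distance to $\mathbb Z$, we get
\[
|\psi(\theta)|^{2^K}\le\prod_{g,q}\big(1-2^{-K}(1-\cos2\pi\theta a_{gq})\big)\le\exp\Big(-2^{3-K}\sum_{g,q}\lVert\theta a_{gq}\rVert^2\Big).
\]

Let $B_g$ be the set of $\theta\in\mathbb R/\mathbb Z$ with $\lVert\theta a_{gq}\rVert\le\eta$ for all $q$.
The condition for one $q$ defines $|a_{gq}|$ equally spaced arcs of length $2\eta/|a_{gq}|$.
Each of them meets at most $2\eta|a_{g,q+1}/a_{gq}|+2\le4\eta|a_{g,q+1}/a_{gq}|$ arcs of the next level. So $B_g$ has measure at most $(4\eta)^I$.
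The points that lie in at least $m/2$ of the sets $B_g$ therefore have measure at most $2(4\eta)^I$.
At every other point, the sum in the exponent is at least $\eta^2m/2$.
\end{proof}

\subsection{Switches and local geometry}

Given $\Pi$, choose uniformly a sequence of $2\lfloor n/\log^2n\rfloor$ distinct pairs of $\Pi$, orient each uniformly, and call them \emph{marked}.
Take them two at a time. Two such pairs $(a,b),(a',b')$ form a \emph{switch}, whose two \emph{states} are $\{ab,a'b'\}$ and $\{ab',a'b\}$.
The \emph{frame} records the unmarked pairs and, for each switch, $a$, $a'$ and the set $\{b,b'\}$.
All outcomes of the pairing and marking are equally likely. So, given the frame, the states are independent and uniform.

The frame defines a multigraph $\Gamma$ of maximum degree at most $D$.
Its vertices are the nodes and one \emph{crossing} per switch.
Its edges are those of $G_0$ and the unmarked pairs, of length $1$, and four \emph{spokes} of length $1/2$ from each crossing to its stubs.
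Unmarked pairs and spokes are called \emph{random edges}.
Whatever the states, a walk of $w$ steps traces a walk of length at most $w$ in $\Gamma$.

Put $t=\lfloor\log n/(4\log D)\rfloor$. Call $\Gamma$ \emph{sparse} if no connected subgraph with at most $t$ edges stays connected after two of its random edges are deleted.

\begin{lemma}\label{lem:sparse}
With high probability $\Gamma$ is sparse.
\end{lemma}

\begin{proof}
An offending subgraph contains a tree with fewer than $t$ edges and two further random edges with their ends on the tree.
Number the edge-ends at each vertex. A tour of the tree is specified by a starting vertex and at most $2t$ such numbers, which gives $O(nD^{2t})=O(n^{3/2})$ choices.
Fix one and reveal the edges it uses. There are $O(t^4)$ choices for the ends of the two further edges.
Each of the two is present with conditional probability $O(1/n)$, since one of its ends is a stub and the unrevealed stubs are exchangeable.
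The total is $O(t^4n^{-1/2})$.
\end{proof}

To \emph{split} a crossing is to replace it by two vertices of degree two, according to its state in $\Pi$.
Splitting preserves sparsity, because an offending subgraph would map to one in $\Gamma$.
Splitting every crossing gives $G$ with its marked edges subdivided.

From now on $h$ is fixed, and
\[
\kappa=\frac1{500h\Delta\log D},\qquad \tfrac12\kappa\log n\le\ell\le\kappa\log n,
\]
so that $100h\Delta\ell\le t$.
Let $\Gamma'$ be obtained from a sparse $\Gamma$ by splitting some crossings, and let $\rho$ be its metric.
A random edge is a \emph{bridge} if it lies on no cycle of $\Gamma'$ of length at most $10\ell$. Loops and double edges count as cycles.
A vertex is \emph{bad} if it is an end of a random edge that is not a bridge.

\begin{lemma}\label{lem:geo}
\textbf{(a)} Every ball of radius $10\ell$ in $\Gamma'$ contains at most $20\ell$ bad vertices.

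\textbf{(b)} Suppose two walks in $\Gamma'$ have the same ends and total length at most $10\ell$. If one uses a bridge exactly once, the other uses it too.

\textbf{(c)} Every nonempty $S\subset V$ with $|S|\le h$ has a \emph{private} stub $\sigma$ at one of its nodes. This means that no walk of length at most $10\ell$ that starts with $\sigma$ and ends in $S$ is a trail, or a non-backtracking walk on random edges.

\textbf{(d)} Every ball of radius $3\ell$ in $R$ induces at most one cycle of $R$.
\end{lemma}

\begin{proof}
(a) Take two cycles of length at most $10\ell$ that meet the ball and contain random edges. With a connecting path they form a subgraph with at most $80\ell$ edges.
If the second had a random edge outside the first, we could delete it, and then a random edge of the first, without disconnecting the subgraph.
So all such cycles have the same random edges, and the bad vertices of the ball lie on one of them.

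(b) Otherwise the bridge belongs to the sum modulo two of the walks. This sum is a union of cycles of total length at most $10\ell$.

(c) Suppose not. Choose such a walk for every stub at $S$, and take a connected component of their union. It has at most $20h\Delta\ell$ edges. Contract its edges from $G_0$.
A contracted vertex that contains a node of $S$ has degree at least three, and there is at least one such vertex.
Every other contracted vertex has degree at least two, since a trail, or a non-backtracking walk on random edges, passes through it.
So the contracted graph has more edges than vertices. Two of its edges can then be deleted without disconnecting it, which contradicts sparsity.

(d) Two edges outside a breadth-first tree, with the tree paths to their ends, would give an offending subgraph of $\Gamma'$ with at most $24\ell+4$ edges.
\end{proof}

\subsection{Random routes}

In this subsection $G$ is simple, $R$ is an expander, and $\Gamma'$ is fixed as above. We draw walks of $R$ in $\Gamma'$.

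\begin{lemma}[Escape]\label{lem:escape}
Let $v_0v_1v_2\dots$ be the non-backtracking random walk on $R$ with a prescribed first edge. Let $x$ be a vertex of $\Gamma'$, and let $k\ge0$ and $1\le j\le\ell$ be integers. Outside an event of probability $O(\ell2^{-j})$,
\[
\rho(x,v_k)\ge\min\{\rho(x,v_0)+k,\,2\ell\}-2j,
\]
and, if $k>j$, the $k$th edge meets no bad vertex.
\end{lemma}

\begin{proof}
For $k\le j$ use the triangle inequality. For $k>2\ell+1$ restart the walk at $v_{k-\lceil2\ell\rceil}$. We may thus assume $j<k\le2\ell+1$.
If $\rho(x,v_0)\le5\ell$, let $\gamma$ be a geodesic from $x$ to $v_0$. Otherwise the inequality is automatic, and we put $\gamma=\{v_0\}$.

Let $X$ consist of the vertices of $\gamma$, the bad vertices within distance $3\ell$ of $v_0$, and the following vertices if the $R$-ball of radius $3\ell$ around $v_0$ has a cycle: those of the cycle and of the shortest $R$-path from $v_0$ to it. Then $|X|=O(\ell)$.
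In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given vertices.
Each step has at least two choices, so for $k'\le k$ the $k'$th edge equals a given directed edge with probability at most $2^{2-k'}$.
Hence, outside probability $O(\ell2^{-j})$, the edges numbered $j+1,\dots,k$ avoid $X$.

In that case the edges of $\Gamma'$ traversed after $v_j$ are bridges and are not in $\gamma$. The walk uses each once, since it can repeat nodes only on the cycle and on the path leading to it.
By Lemma~\ref{lem:geo}(b), $\rho(v_j,v_k)=k-j$.
If $\rho(x,v_k)<2\ell$, the same lemma forces a geodesic from $x$ to $v_k$ through $v_j$. Then $\rho(x,v_k)=\rho(x,v_j)+k-j\ge\rho(x,v_0)+k-2j$.
\end{proof}

Let $Q$ be the chain on the $N$ directed edges of $R$ that holds with probability $1/2$ and otherwise takes a non-backtracking step.
It is doubly stochastic, and its time reversal is the same chain on reversed edges.

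We check the hypothesis of (F3). Given a set $U$ of at most $N/2$ directed edges, call a node \emph{mixed} if some, but not all, of the directed edges into and out of it belong to $U$.
The mixed nodes separate the nodes with all these edges in $U$ from the nodes with none. By expansion, there are $\Omega(|U|)$ mixed nodes.
The transitions through a node of degree $r\ge3$ form $K_{r,r}$ minus a perfect matching, which is connected. So each mixed node carries a transition between $U$ and its complement.
The flows in the two directions are equal, so (F3) applies with $\Phi=\Omega(1)$.
There is therefore $T_0=O(\log n)$, with constant depending only on $\Delta$, such that $\frac12\le NQ^T(e,f)\le\frac32$ for all $T\ge T_0$.

For $3T_0\le T=O(\log n)$, a \emph{$T$-route} from $e$ to $f$ is the chain run for $T$ steps from $e$, conditioned to end at $f$, with its holding steps deleted.
It is a non-backtracking walk $v_0\dots v_\lambda$ with first edge $e$ and last edge $f$.
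The bound on $Q^T$ gives the following comparison.
\begin{itemize}
\item[$(*)$] Ignore any window of $T_0$ consecutive steps. The joint law of the parts before and after it is within a factor $3$ of that of two independent unconditioned chains, one run forward from $e$ and one run backward from $f$.
\end{itemize}
Put $\beta=\lceil\log^{2/3}n\rceil$.

\begin{lemma}\label{lem:route}
\textbf{(a)} A $T$-route has $|\lambda-T/2|\le\beta$, outside probability $\exp(-\Omega(\log^{1/3}n))$.

\textbf{(b)} Fix a vertex $x$ and an integer $1\le j\le\ell$. Outside probability $O(2^{-j}\log^3n)$, only the first $j$ and last $j$ edges can meet a bad vertex, and
\begin{align}
\rho(x,v_k)&\ge\min\{\rho(x,v_0)+k,\ \rho(x,v_\lambda)+\lambda-k,\ 2\ell\}-2j &&\text{for all }k,\label{eq:away}\\
\rho(v_k,v_{k'})&\ge\min\{k'-k,\ k+\lambda-k',\ 2\ell\}-4j &&\text{for all }k<k'.\label{eq:self}
\end{align}
\end{lemma}

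\begin{proof}
By $(*)$, we may treat the first half as an unconditioned forward chain and the second half as an unconditioned backward chain.
Hoeffding's inequality gives (a). Lemma~\ref{lem:escape} and a union bound give \eqref{eq:away} and the claim on bad vertices.

For \eqref{eq:self}, suppose first that both nodes occur in the first $T-T_0$ steps, or both in the last $T-T_0$ steps. Apply Lemma~\ref{lem:escape} to the walk restarted at one node, with $x$ equal to that node.
Otherwise $v_k$ occurs in the first $T_0$ steps and $v_{k'}$ in the last $T_0$, and by $(*)$ these parts may be treated as independent.
Apply Lemma~\ref{lem:escape} to the forward part with $x=v_\lambda$, and then to the backward part with $x=v_k$.
There are $O(\log^2n)$ pairs in the union bound.
\end{proof}

\subsection{No short relations}

\begin{proof}[Proof of Theorem~\ref{thm:sidon}]
Put
\[
\delta=\kappa/200,\qquad I=\lceil3(h+2)/\delta\rceil,\qquad m=\lceil n^\delta\rceil,\qquad\eta=n^{-\delta/3}.
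\]
Given $w$, define $K$ and $\ell$ by
\[
K+1=\lceil w/(\kappa\log n)\rceil,\qquad w=(K+1)\ell .
\]
We shall need $K\ge K_0(\Delta,h)$, which fixes $C_0$. Since $w\le C_1\log n$, $K$ is bounded. Constants in $O(\beta)$ terms may depend on $K$; these terms are $o(\ell)$.

Call $\Pi$ \emph{good} if $G$ is simple, $R$ is an expander, and $\Pr(\Gamma\text{ sparse}\mid\Pi)\ge3/4$.
By (F1), (F2), Lemma~\ref{lem:sparse} and Markov's inequality, $\Pi$ is good with high probability given that $G$ is simple.

Fix $u$, $w$ and a nonzero $y\in\mathbb Z^V$ with $\lVert y\rVert_1\le h$. Let $S$ be the support of $y$, and consider the integer
\[
F=\Lambda^w\sum_{v\in S}y_vp^w_u(v).
\]
There are $O(n^{h+1}\log n)$ choices of $(u,w,y)$. So it suffices to prove that $\Pr(\Pi\text{ good},F=0)=O(n^{-h-2})$.

Given the frame, \emph{reveal} the state of every switch that has a stub at a node within $G$-distance $\ell/5$ of $u$.
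A breadth-first search does this without looking at any other state, so the unrevealed states remain independent and uniform.
Let $\Gamma'$ be $\Gamma$ with the revealed crossings split. The distances from $u$ to a node in $\Gamma'$ and in $G$ agree whenever one of them is at most $\ell/5$.

Let $\mathcal E$ be the following event: one can choose $mIK$ unrevealed switches, and code their states by bits, so that $F$ satisfies the hypotheses of Lemma~\ref{lem:anti} for every setting of the other unrevealed switches.
This event depends only on the frame and the revealed states. By Lemma~\ref{lem:anti}, $\Pr(\mathcal E,F=0)=O(n^{-h-2})$.
We shall show that
\begin{equation}\label{eq:goal}
\Pr(\mathcal E\mid\Pi)\ge1/2\qquad\text{for every good }\Pi.
\end{equation}
As $F$ is determined by $\Pi$, this gives $\Pr(\Pi\text{ good},F=0)\le2\Pr(\mathcal E,F=0)$ and proves the theorem.
From now on, fix a good $\Pi$.

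\medskip\noindent\emph{Step 1: sampling routes.}
Steps 1 and 2 are carried out for each of the at most $h\Delta$ stubs $\sigma$ at $S$. Let $s$ be the node of $\sigma$.
\begin{itemize}
\item In the \emph{near case}, the $G$-distance $b$ from $u$ to $s$ is at most $\ell/10$. Routes then start at $s$ and leave it by $\sigma$.
\item Otherwise we are in the \emph{far case}. Put $b=0$. Routes then start at $u$ and leave it by a fixed edge of $R$.
\end{itemize}
In both cases routes end by entering $s$ through $\sigma$. Their starting node $v_0$ satisfies $\rho(u,v_0)=b$, and it is joined to $u$ by a path of $b$ edges that is present for all unrevealed states.

For $1\le q\le I$ put $T_q=2\lfloor w-b-q\ell/(100I)\rfloor$. This is at least $3T_0$ if $K_0$ is large.
Consider the part of a route made during the first $T_I-T_0$ steps of the chain. The logarithm of its weight ranges over an interval of length $O(K\log n)$.
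Choose a subinterval of length $\log n$ whose probability under the unconditioned chain is bounded below. By $(*)$, its probability is also bounded below for each $T_q$-route.

A route of \emph{type $q$} is a $T_q$-route conditioned on this event. Lemma~\ref{lem:route} still applies, with different constants.
At most $T_0+\ell$ steps follow the conditioned part. So there is a number $\omega$ such that routes $P$ of all types satisfy
\begin{equation}\label{eq:weight}
\log\wt(P)=\omega+O(\log n),\qquad\text{with a constant independent of }K.
\end{equation}
Sample $m_0=\lceil n^{2\delta}\rceil$ routes of each type, independently of each other and of the marking.
The \emph{site edges} of a route are its edges numbered $\lceil k\ell\rceil-b$, for $1\le k\le K$. Its \emph{slack} is $i=w-b-\lambda$.

\medskip\noindent\emph{Step 2: selecting routes.}
First fix a marking for which $\Gamma$ is sparse.
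Call a route \emph{clean} if it satisfies Lemma~\ref{lem:route}(a), and Lemma~\ref{lem:route}(b) with $j=\beta$ for every $x\in S\cup\{u\}$.
By Markov's inequality, with probability $1-o(1)$ at most $m_0\exp(-\Omega(\log^{1/3}n))$ routes are not clean.
A clean route of type $q$ has
\begin{equation}\label{eq:slack}
i=q\ell/(100I)+O(\beta).
\end{equation}
Its first site edge is $\ell-b+O(1)$ steps from its start, and its last is $\ell-i+O(1)$ steps from its end.
By \eqref{eq:away}, all its site edges are at distance at least $0.89\ell$ from $S\cup\{u\}$.

Now apply \eqref{eq:away} to each route with $j=\lfloor\ell/10\rfloor$, taking for $x$ each end of each site edge of every other route.
The total failure probability is $O(n^{4\delta}2^{-j}\log^3n)=o(1)$.
Since $v_0,v_\lambda\in S\cup\{u\}$, site edges of distinct clean routes are then at distance at least $1.78\ell-2j-O(1)\ge1.5\ell$.

In particular, with probability $1-o(1)$ there is a subfamily of $\lceil m_0/2\rceil$ routes of each type whose site edges are all distinct.
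This statement does not involve the marking. Fix such a subfamily, and now let the marking be random.
Let $\alpha=\Theta(\log^{-2}n)$ be the fraction of edges of $R$ that are marked. For bounded $k$, any $k$ given edges are all marked with probability $(1+o(1))\alpha^k$.
By Chebyshev's inequality, with probability $1-o(1)$ at least $\alpha^Km_0/3$ routes of each type have all their site edges marked.
The expected number of these that contain another marked edge is $O(m_0\alpha^{K+1}\log n)=o(\alpha^Km_0)$.
Also, the probability that some site edge shares its switch with an edge meeting the $G$-ball of radius $\ell/5$ around $u$ is $O(n^{2\delta}D^\ell/n)=o(1)$.

Combining these statements, with probability at least $3/4-o(1)$ the graph $\Gamma$ is sparse and all the conclusions above hold for every $\sigma$.
We show that $\mathcal E$ then holds, which proves \eqref{eq:goal}.
Take $\sigma$ private, by Lemma~\ref{lem:geo}(c).
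We can select $m$ clean routes of each type whose site edges belong to unrevealed switches and whose other edges are unmarked.
The crossings $z_1,\dots,z_K$ on a selected route are its \emph{sites}. By \eqref{eq:away} and \eqref{eq:self}, they have the following properties.
\begin{itemize}
\item[(R1)] Consecutive sites of a route are at distance at least $\ell-O(\beta)$. Any other two sites are at distance at least $1.5\ell$. Every site is at distance at least $0.89\ell$ from $S\cup\{u\}$.
\item[(R2)] $\rho(u,z_1)+\rho(z_K,S)\ge2\ell-i-O(\beta)$. The sum $\rho(u,z_K)+\rho(z_1,S)$ obeys the same bound in the near case, and is at least $2.05\ell$ in the far case.
\item[(R3)] Outside its first and last $O(\beta)$ steps, a route meets no bad vertex, and each node it meets there is visited only once.
\end{itemize}
For the second half of (R2), add the bounds $\rho(u,z_K)\ge\min\{\rho(u,s)+\ell-i,2\ell\}-O(\beta)$ and $\rho(z_1,S)\ge\ell-b-O(\beta)$.
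For (R3), \eqref{eq:self} shows that a repetition away from the ends would occur within $4\beta$ steps. It would enclose a short cycle of $R$, whose nodes are bad.

Give a site the bit $1$ in the state it has in $\Pi$, and the bit $0$ in the other state. Fix all other unrevealed switches arbitrarily.

\medskip\noindent\emph{Step 3: walks that use $K$ sites.}
Expand $F$ over the walks of $w$ steps from $u$ to $S$ that exist for some values of the bits.
A walk contributes a constant times one factor $\xi_z$ or $1-\xi_z$ for each site $z$ that it uses.

Consider a walk that uses at least $K$ sites. List the sites it visits, merging immediate repetitions.
By (R1), a list with more than $K$ entries needs length at least $(K+1.78)\ell-o(\ell)>w$.
A list with $K$ entries, in which two successive entries are not consecutive sites of one route, needs length at least $(K+1.28)\ell-o(\ell)>w$.
So the list is $z_1,\dots,z_K$ or its reverse, for a single route $P$. By (R2), the reverse order occurs only in the near case.

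Cut the walk at its first visits to the sites. By (R1), each of the $K+1$ pieces has length at most $1.25\ell$, and the walk makes at most $\ell$ stays.

\emph{The last piece visits $s$.} Let $P'$ be the end portion of $P$, of length at most $\ell+O(1)$, that joins $s$ to the last site of the list. Read from $s$, it starts with $\sigma$.
It is non-backtracking and $\sigma$ is private, so it does not meet $S$ again.
If the last piece avoided $s$, we could append it to $P'$ and erase loops after the first edge. This would give a short trail that starts with $\sigma$ and ends in $S$, a contradiction.

\emph{Every site has bit $1$.} Compare each piece with the corresponding portion of $P$. For the first piece, prefix that portion with the path of length $b$ from $u$. Stop the last piece at $s$.
By (R3) and Lemma~\ref{lem:geo}(b), the walk uses both spokes of $P$ at each site $z$.
All four spokes at $z$ are bridges, and all visits to $z$ lie in one piece. So each excursion from $z$ returns by the spoke through which it left.
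The walk therefore uses only two spokes at $z$, and they are joined in the current state. They are the spokes of $P$, so $\xi_z=1$.

It follows that
\[
F=\sum_P\Lambda^wa_P\prod_{z\text{ site of }P}\xi_z+(\text{terms of degree less than }K).
\]
Here $a_P$ is the sum of $y_{\mathrm{end}}\wt$ over the walks of $w$ steps from $u$ to $S$ that use all sites of $P$, when all bits equal $1$. The numbers $\Lambda^wa_P$ are integers.

\medskip\noindent\emph{Step 4: the size of $a_P$.}
Set all bits to $1$. Let $\nu_k$ be the total weight of the walks of $w-k$ steps from $u$ to $s$ that use all sites of $P$.
Cutting the walks of Step~3 at their last visit to $s$ gives
\[
|a_P-y_s\nu_0|\le h\sum_{k\ge1}\nu_k .
\]
Take a walk counted by $\nu_k$ and insert $k$ stays at a chosen set of $k$ positions among $w$.
The result is a walk counted by $\nu_0$, with $k$ of its at most $\ell$ stays distinguished. This operation is injective and multiplies the weight by at least $D^{-k}$. Hence
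\[
\binom wkD^{-k}\nu_k\le\binom{\lfloor\ell\rfloor}k\nu_0,\qquad\text{so}\qquad\nu_k\le\Big(\frac D{K+1}\Big)^k\nu_0 .
\]
For $K\ge3hD$ we obtain $\nu_0/2\le|a_P|\le2h\nu_0$.

Following the path of length $b$ and then $P$, with $i$ stays inserted, gives
\[
\nu_0\ge\binom wiD^{-i-b}\wt(P).
\]

For an upper bound, consider the $\lambda'=(K-1)\ell-O(K)$ edges of $P$ between $z_1$ and $z_K$ that are not site edges.
By Lemma~\ref{lem:geo}(b), each middle piece of a walk visits every node of its portion of $P$, and first reaches that node along $P$.
So the walk traverses these $\lambda'$ edges at increasing times, in one of the two directions.
By (R2), these times lie in a window of at most $\lambda'+i'$ steps, where $i'=i+O(\beta)$.
There are at most $2w\binom w{i'}$ choices for the direction and the times.
For each choice, the probability of taking the prescribed edges at the prescribed times is at most the product of their transition probabilities, which is at most $D^{3\ell}\wt(P)$. Thus
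\[
\nu_0\le2w\binom w{i'}D^{3\ell}\wt(P).
\]

For $0\le i\le\ell$ we have $(K+1)^i\le\binom wi\le e^\ell(K+1)^i$.
With \eqref{eq:weight} and \eqref{eq:slack}, this shows that every selected route of type $q$ satisfies
\[
\log|a_P|=\omega+\frac{q\ell}{100I}\log(K+1)+O(\log n).
\]
For large $n$, the constant in the error term depends only on $\Delta$ and $h$.
Now $\ell\ge\frac12\kappa\log n$, and neither $\kappa$ nor $I$ depends on $K$.
So for $K_0$ large enough, every coefficient of type $q+1$ exceeds every coefficient of type $q$, in absolute value, by a factor of at least $n\ge1/\eta$.
Hence $\mathcal E$ holds.
\end{proof}

\subsection{Reconstruction}

\begin{lemma}\label{lem:decode}
Fix an integer $D'\ge D$. Suppose that $G$ is simple, that every node has an edge lying on no cycle of length at most four, and that no vector $p^w_v$ has a relation of size at most $2D'\cdot D'!$.
Then $(G,u)$ is the only connected rooted simple graph with degrees less than $D'$ and histograms $\Hist^w_u,\Hist^{w+1}_u$.
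For $w=O(\log n)$, it can be computed from them in time $n^{O(D')}$.
\end{lemma}

\begin{proof}
The entries of $p^w_u$ are nonzero and distinct.
Let $(G',u')$ be a rooted graph as in the statement. Its balls of radii $w$ and $w+1$ around $u'$ both have $n$ nodes, so $G'$ has $n$ nodes.
Identify the nodes of the two graphs through their probabilities at step $w$.

Consider the sums $\sum_{x\in X}p^w_u(x)/k_x$ with $|X|\le D'$ and integers $1\le k_x\le D'$.
They are all distinct, since an equality multiplied by $D'!$ would be a forbidden relation.
By \eqref{eq:step}, $\Hist^{w+1}_u$ therefore determines the family $\{N[v]\}$, and this family is the same for $G$ and $G'$. It can be found by listing all the sums.

In any graph, $v$ and any other element $x$ of $N[v]$ lie together in at least two members of the family, namely $N[v]$ and $N[x]$.
In $G$, no other element $v'$ of $N[v]$ has this property.
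Indeed, we can choose a neighbour $x\ne v'$ of $v$ so that one of the edges $vx$, $vv'$ lies on no cycle of length at most four. Then $N[x]\cap N[v']=\{v\}$, so only $N[v]$ contains both $x$ and $v'$.
Each member of the family thus has a unique possible centre, and $G'=G$.

Finally, $p^w_{u'}=p^w_u$. By reversibility, $(d_{u'}+1)p^w_v(u)=(d_u+1)p^w_v(u')$ for every $v$. This is a forbidden relation unless $u'=u$.
The root can be found by trying all nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemmas~\ref{lem:sparse} and~\ref{lem:geo}(c), with every crossing split and $S$ a single node. With high probability, every node has an edge on no cycle of length at most four.
Theorem~\ref{thm:sidon} supplies the other hypothesis of Lemma~\ref{lem:decode}, with $D'=D$.
Errors are removed by rounding to the nearest multiple of $\Lambda^{-w-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
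We show that all degrees of $G'$ are less than $2D^2$. Lemma~\ref{lem:decode} with $D'=2D^2$ then finishes the proof, its hypotheses holding as above.

Put $Z=\sum_v(d_v+1)$, so that $n\le Z\le Dn$, and put $\varepsilon=n^{-10}$.
The graph $G$ contains the expander $R$, and $H_{vv}\ge1/D$. By Cheeger's inequality, the nontrivial eigenvalues of $H$ are bounded away from $\pm1$.
So there is $w_0=O(\log n)$ such that $|Zp^w_u(v)-(d_v+1)|\le\varepsilon$ for all $v$ and all $w\ge w_0$.
Put $a=\lceil2\log_2n\rceil$ and $L=w_0+(2D+1)a+2$, and choose $C$ with $C\log n\ge L$.

Let $H'$ be the walk matrix of $G'$, and let $x^w$ be the law of its walker after $w$ steps from $u'$.
As before, $G'$ has $n$ nodes. The first histogram shows that $d'_{u'}=d_u$.
For $w_0\le w\le L$, the vector $Zx^w$ is within $\varepsilon$ of a vector $k^w$ with entries in $\{1,\dots,D\}$.
The histograms do not say which node holds which entry, so we first show that $k^{w+2}=k^w$ late in this range.

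Let $f(z)=z^a(1-z^2)^a=\sum_jf_jz^j$. Then $\sum_j|f_j|=2^a$, and $|f|\le2^{-a}$ on $[-1,1]$.
The matrix $H'$ is reversible with respect to the weights $d'_v+1\in[1,n]$. So the entries of $f(H')$ are at most $\sqrt n\,2^{-a}$ in absolute value.
For $w_0\le w\le L-3a$, the integer vector $\sum_jf_jk^{w+j}$ therefore has entries of absolute value at most $Z\sqrt n\,2^{-a}+2^a\varepsilon<1$. It must vanish.

Thus, on each parity class of $[w_0+a,L]$, the sequence $k^w(v)$ is a polynomial in $w$ of degree less than $a$.
It takes at most $D$ values at more than $Da$ points, so it is constant.
With $w=L-2$ we obtain $\lVert x^{w+2}-x^w\rVert_\infty\le2\varepsilon/n$.

Put $g(v)=x^w(v)/(d'_v+1)$. By reversibility,
\[
\frac12\sum_{v,v'}(d'_v+1)(H'^2)_{vv'}\big(g(v)-g(v')\big)^2=\sum_vg(v)\big(x^w(v)-x^{w+2}(v)\big)\le\frac{2\varepsilon}n .
\]
For an edge $vv'$ we have $(d'_v+1)(H'^2)_{vv'}\ge1/n$. So $g$ changes by at most $\sqrt{2\varepsilon}$ along an edge, and by at most $2n^{-4}$ over the connected graph $G'$.
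Finally,
\[
g(u')\ge\frac{1-\varepsilon}{ZD}\qquad\text{and}\qquad g(v)\le\frac{D+\varepsilon}{Z(d'_v+1)} .
\]
Hence $d'_v+1\le2D^2$ for every $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emb}]
By the Lindemann--Weierstrass theorem, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers \citep[Theorem~1.4]{baker1975}.

(a) Transition probabilities are rational. For a nonzero algebraic $\theta$, the number $\phi^w_u(\theta)$ therefore determines the multiplicity of each nonzero probability, that is, $\Hist^w_u$. Apply Theorem~\ref{thm:complete}.

(b) The entry at $v$ is $\sum_\mu e^{-s(d-\mu)}E_\mu(u,v)$, where $E_\mu$ is the spectral projector of $A$ for the eigenvalue $\mu$.
The eigenvalues and the entries of the projectors are algebraic. So this one number determines all the nonzero $E_\mu(u,v)$, together with their eigenvalues.
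It thus determines $p^w_u(v)=\sum_\mu\big(\frac{1+\mu}{1+d}\big)^wE_\mu(u,v)$ for every $w$. Apply Theorem~\ref{thm:complete}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By (F1) and $N\ge3n$, each labelled graph has probability $O\big(\prod_vr_v!/(N-1)!!\big)\le n^{-(3/2-o(1))n}$.
Each isomorphism class therefore has probability at most $n^{-(1/2-o(1))n}$.
A decoder with at most $n^{n/3}$ possible inputs can output only classes of total probability $o(1)$.

A list of $B$ multiples of $\Lambda^{-L}$ in $[0,1]$ has $(\Lambda^L+1)^B$ possible values. This is at most $n^{n/3}$ when $BL\le c'n\log n$, for a suitable $c'(\Delta)>0$.
In (a), we have $L=O(\log n)$ and $B=O(L\sqrt n)$.
In (b), (F2) gives diameter $O(\log n)$ with high probability, and then $B=O(L\log n)$. The condition holds for $L\le c\sqrt n$.
\end{proof}

\end{document}
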